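# A Six-Point Criterion for the Consistency of Max-Margin Losses, with Optimal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-Margin loss of structured prediction can be Fisher consistent only if the task loss is a distance in which any three outputs have a median. We replace this necessary condition by an exact one. A consistent decoding exists if and only if the task loss is a distance satisfying the analogous condition on six outputs, and five outputs are not enough. The result holds for every finite or compact output space and assumes no symmetry. We also compute the best constant in the comparison inequality for every task. It is always $1/2$, $1$, $3/2$, $2$ or $\infty$. Hence, whenever Max-Margin is consistent, a suitable decoding has excess risk at most twice the surrogate excess risk, regardless of the number of outputs. For finite output spaces we give an optimal decoding in closed form.

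## 1 INTRODUCTION

Given a loss $L$ on an output space $\mathcal Y$, the structural support vector machine (Taskar et al., 2004; Tsochantaridis et al., 2005) learns scores $v:\mathcal Y\to\mathbb R$ by minimizing the Max-Margin loss

$$S_{\mathrm M}(v,y)=\max_{y'\in\mathcal Y}\ L(y,y')+v(y')-v(y).$$

A decoding then turns the scores into a prediction. Nowak-Vila, Rudi and Bach (2022) proved that, for a symmetric loss on a finite space, this method can be consistent only if $L$ is a distance in which every three outputs have a median. They asked whether the converse holds. Fei and Luo (2026) showed that it fails for the argmax decoding, even on trees, although on trees a different decoding is consistent. This leaves two questions about the surrogate itself:

(i) *For which losses does some decoding make Max-Margin consistent?*

(ii) *When one does, how well does the surrogate excess risk control the task excess risk, and which decoding is best?*

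Our contributions are as follows.

- We characterize consistency by a condition on six outputs and show that six is optimal. The proof covers all compact output spaces, whether discrete, continuous or mixed.
- We show that consistency always comes with a linear comparison inequality with constant at most $2$. We determine the optimal constant for each loss and, for finite spaces, a decoding that attains it.

## 2 MAX-MARGIN AND MAIN RESULTS

### 2.1 Max-Margin Learning

**Setting.** Let $\mathcal Y$ be a compact metrizable space with at least two points. Let $L:\mathcal Y\times\mathcal Y\to[0,\infty)$ be continuous and vanish exactly on the diagonal. Scores are continuous functions on $\mathcal Y$, and $q$ ranges over the Borel probabilities on $\mathcal Y$. For finite $\mathcal Y$ this is the usual setting. Write $L_z=L(z,\cdot)$, $S_{\mathrm M}(v)=S_{\mathrm M}(v,\cdot)$ and $\langle f,q\rangle=\int f\,dq$. The Bayes risks are

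$$H_L(q)=\min_z\,\langle L_z,q\rangle,\qquad H_{\mathrm M}(q)=\inf_v\,\langle S_{\mathrm M}(v),q\rangle .$$

A *decoding* is a map $d$ from scores to outputs. As in Nowak-Vila et al. (2022, Sec. 3.1), $S_{\mathrm M}$ is *consistent* to $L$ if there is a decoding such that, for every $q$, the output $d(v)$ attains $H_L(q)$ whenever $v$ attains $H_{\mathrm M}(q)$.

The *comparison constant* $\kappa(L)$ is the infimum of the $C\ge0$ for which some decoding satisfies

$$\langle L_{d(v)},q\rangle-H_L(q)\le C\big(\langle S_{\mathrm M}(v),q\rangle-H_{\mathrm M}(q)\big)\quad\text{for all }v,q. \tag{1}$$

We set $\kappa(L)=\infty$ if there is no such $C$.

**Related works on consistency.** Besides their necessary condition, Nowak-Vila et al. (2022) prove $H_{\mathrm M}=2H_L$ for tree distances. This yields a consistent decoding by the embedding theory of Finocchiaro et al. (2019). Fei and Luo (2026) show that the argmax is consistent on a tree only if the tree is a path. They also give argmax counterexamples on unbalanced complete bipartite graphs and on the Hamming cube, and they ask for explicit consistent decodings. Frongillo and Waggoner (2021) prove that every consistent polyhedral surrogate satisfies an inequality of the form (1), with a constant depending on the losses and the decoding.

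**Related works in metric geometry.** For unweighted graphs, requiring condition $(\mathrm C_n)$ below for all $n$ is the *double-pairing property*. Bénéteau et al. (2022) characterize these graphs as the bipartite Helly graphs satisfying a condition on balls of radius two, which may contain arbitrarily many vertices. Miesch and Pavón (2016), extending work of Lindenstrauss, prove that in complete metric spaces an intersection property for four balls implies the same property for any finite number. We adapt their alternating construction in Appendix B. It relies on arbitrarily short steps, which our spaces need not allow.

### 2.2 Main Results

For a distance $L$, consider the following *$n$-point condition*.

> $(\mathrm C_n)$ For all $y_1,\dots,y_n\in\mathcal Y$, not necessarily distinct, there are an output $z$ and a permutation $\sigma$ of $\{1,\dots,n\}$ such that
> $$L(y_i,y_{\sigma(i)})=L(y_i,z)+L(z,y_{\sigma(i)})\qquad(i=1,\dots,n).$$

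A fixed point $i$ of $\sigma$ forces $z=y_i$. It follows that $(\mathrm C_3)$ is exactly the necessary condition of Nowak-Vila et al. (2022, Thm. 2.1).

**Theorem 2.1 (Characterization of consistency).** *The following are equivalent.*

1. *$S_{\mathrm M}$ is consistent to $L$.*
2. *$L$ is a distance satisfying $(\mathrm C_n)$ for all $n$.*
3. *$L$ is a distance satisfying $(\mathrm C_6)$.*
4. *$L$ is a distance, and for every score $v$ there is a probability $p$ on at most four outputs with $\sum_z p_zL(z,y)\le\frac12S_{\mathrm M}(v,y)$ for all $y$.*
5. *$\kappa(L)\le2$.*

With $k$ outputs, consistency can therefore be decided in $O(k^7)$ operations.

The exact value of $\kappa(L)$ depends on a graph. Call distinct outputs $x,w$ *neighbors*, written $x\sim w$, if no third output $z$ satisfies $L(x,z)+L(z,w)=L(x,w)$. Let $G_1,G_2,G_3,G_4$ be, respectively, a single vertex, a single edge, $K_{2,3}$, and $K_{3,3}$ minus one edge. Let $m(L)$ be the largest $m\le4$ such that the neighbor graph contains $G_m$ as a subgraph.

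**Theorem 2.2 (Optimal comparison constant).** *If $S_{\mathrm M}$ is consistent to $L$, then*

$$\kappa(L)=\frac{m(L)}2,$$

*and some decoding attains this constant. Otherwise $\kappa(L)=\infty$.*

**Proposition 2.3 (Sharpness).** *The interval $[0,1]$ and the shortest-path distances of $G_2,G_3,G_4$ have constants $1/2,\,1,\,3/2,\,2$, respectively. The shortest-path distance of $K_{3,3}$ satisfies $(\mathrm C_n)$ for all $n\le5$, but admits no consistent decoding.*

The next result describes the best decoding. We use $0/0=0$ and $c/0=\infty$ for $c>0$.

**Corollary 2.4 (Optimal decoding).** *If $\mathcal Y$ is finite and $S_{\mathrm M}$ is consistent to $L$, then (1) holds with $C=\kappa(L)$ for any decoding satisfying*

$$d(v)\in\operatorname*{arg\,min}_{z\in\mathcal Y}\ \max_{a,b\in\mathcal Y}\ \frac{L(a,z)+L(z,b)-L(a,b)}{S_{\mathrm M}(v,a)+S_{\mathrm M}(v,b)-2L(a,b)}.$$

This decoding costs $O(k^3)$ operations. It has constant $1$ on every tree and $3/2$ on $K_{2,3}$, so it repairs those counterexamples of Fei and Luo.

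For connected spaces the criterion takes a classical form. A distance is *hyperconvex* if any family of closed balls whose centers and radii satisfy $r_i+r_j\ge L(y_i,y_j)$ has a common point.

**Corollary 2.5 (Connected outputs).** *If $\mathcal Y$ is connected, then $S_{\mathrm M}$ is consistent to $L$ if and only if $L$ is a hyperconvex distance. In that case $\kappa(L)=1/2$.*

An example is the $\ell_\infty$ loss on a box of any dimension.

## 3 BACKGROUND AND PRELIMINARY RESULTS

### 3.1 Background on Intervals and Medians

Let $L$ be a distance. By compactness it induces the topology of $\mathcal Y$. Define the *Gromov product* and the *interval* by

$$(a|b)_x=\tfrac12\big(L(a,x)+L(x,b)-L(a,b)\big),\qquad I(a,b)=\{x:(a|b)_x=0\}.$$

Note that $0\le(a|b)_x\le(a|a)_x=L(x,a)$. We call $a,b$ *opposite at $x$* if $x\in I(a,b)$. A *median* of three outputs is a point in all three pairwise intervals. Let $N(x,a)$ be the set of neighbors of $x$ in $I(x,a)$. The triangle inequality gives the following standard facts.

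- **(F1)** If $w\in I(x,a)$, then $I(x,w)\cup I(w,a)\subseteq I(x,a)$, and $w\in I(x,z)$ for all $z\in I(w,a)$.
- **(F2)** If $w\in I(x,a)\cap I(x,b)$, then $L(x,w)\le(a|b)_x$, with equality exactly when $w$ is a median of $x,a,b$. In particular, all medians of a triple have the same distances to its members.
- **(F3)** If $a\ne x$ and $x$ is isolated in $I(x,a)$, then $N(x,a)\neq\emptyset$. Indeed, a closest point to $x$ in the compact set $I(x,a)\setminus\{x\}$ is a neighbor.

If every triple has a median, two more facts hold.

- **(F4)** If $x\sim w$, then $L(w,c)=L(x,c)-L(x,w)$ when $w\in I(x,c)$, and $L(w,c)=L(x,c)+L(x,w)$ otherwise. This is because a median of $x,w,c$ is $x$ or $w$. Distinct neighbors of $x$ are thus opposite at $x$, and the neighbor graph has no triangle.
- **(F5)** If $w_1,w_2,w_3$ are distinct neighbors of $x$, then $x$ is a median of them. Any other median $z$ satisfies $L(x,z)=2L(x,w_i)=2L(z,w_i)$ for each $i$, by (F2) and (F4).

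### 3.2 Preliminary Results

Choosing $y'=b$ in $S_{\mathrm M}(v,a)$ and $y'=a$ in $S_{\mathrm M}(v,b)$ gives, for any loss,

$$S_{\mathrm M}(v,a)+S_{\mathrm M}(v,b)\ge L(a,b)+L(b,a). \tag{2}$$

Now let $L$ be a distance. Then $S_{\mathrm M}(-L_z)=2L_z$, so $H_{\mathrm M}\le2H_L$. At $q_{ab}=\frac12(\delta_a+\delta_b)$ we have $H_{\mathrm M}=2H_L=L(a,b)$. The excess risks at $q_{ab}$ of an output $z$ and of a score $v$ are therefore, respectively,

$$(a|b)_z\qquad\text{and}\qquad\tfrac12\big(S_{\mathrm M}(v,a)+S_{\mathrm M}(v,b)\big)-L(a,b). \tag{3}$$

We use the set from which the injective hull, or tight span, is built (Isbell, 1964; Dress, 1984):

$$\mathcal P=\{f:\mathcal Y\to\mathbb R\ :\ f(a)+f(b)\ge L(a,b)\ \text{ for all }a,b\}.$$

By (2), $\frac12S_{\mathrm M}(v)\in\mathcal P$. Conversely, every continuous $f\in\mathcal P$ satisfies $S_{\mathrm M}(-f)\le2f$.

**Lemma 3.1.** *Let $L$ be a distance. Suppose that for each $v$ there is a finitely supported probability $p$ with $\sum_zp_zL_z\le\frac12S_{\mathrm M}(v)$ and an atom $d(v)$ of mass at least $1/m$. Then $d$ satisfies (1) with $C=m/2$.*

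*Proof.* Excess risks are nonnegative and $H_{\mathrm M}\le 2H_L$, so

$$\tfrac1m\big(\langle L_{d(v)},q\rangle-H_L(q)\big)\le\sum_zp_z\langle L_z,q\rangle-H_L(q)\le\tfrac12\big(\langle S_{\mathrm M}(v),q\rangle-H_{\mathrm M}(q)\big).\qquad\square$$

## 4 FISHER CONSISTENCY ANALYSIS

### 4.1 Necessity

**Proposition 4.1.** *If $S_{\mathrm M}$ is consistent to $L$, then $L$ is a distance satisfying $(\mathrm C_n)$ for all $n$.*

*Proof.* Let $d$ be a consistent decoding. Fix $a,b$ and set
$$v(y)=\min\{-L(a,y),\ L(b,a)-L(b,y)\}.$$
Then $v(a)=0$ and $v(b)=-L(a,b)$, so $S_{\mathrm M}(v,a)=0$ and $S_{\mathrm M}(v,b)\le L(a,b)+L(b,a)$. By (2), $v$ is optimal for both $\delta_a$ and $q_{ab}$. Optimality for $\delta_a$ forces $d(v)=a$. Optimality for $q_{ab}$ then gives $L(a,b)\le L(z,a)+L(z,b)$ for every $z$. Taking $z=b$ and exchanging $a,b$ proves symmetry, and the triangle inequality follows.

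Given $y_1,\dots,y_n$, let $\sigma$ maximize $\sum_iL(y_i,y_{\sigma(i)})$. By linear programming duality for the assignment problem, the maximum equals $\sum_i(g_i+h_i)$ for some reals with $g_i+h_j\ge L(y_i,y_j)$ for all $i,j$.

Set $v(y)=\min_i\{g_i-L(y_i,y)\}$. Then $v(y_i)\ge-h_i$ and $S_{\mathrm M}(v,y_i)\le g_i+h_i$. Summing (2) over the pairs $(y_i,y_{\sigma(i)})$ shows that it is an equality for each of them. By (3) and consistency, $d(v)\in I(y_i,y_{\sigma(i)})$ for all $i$. $\square$

### 4.2 Sufficiency

We use $(\mathrm C_6)$ only through two properties of a distance.

> $(\mathrm I_n)$ For all $x,c_1,\dots,c_n$, not necessarily distinct, there is $z\in\bigcap_iI(x,c_i)$ with $L(x,z)=\min_{i,j}(c_i|c_j)_x$.
>
> $(\mathrm T)$ Three distinct neighbors of an output have at most two medians.

By (F2), $(\mathrm I_4)$ implies that every triple has a median. The next three propositions are proved in Appendices A, B and C.

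**Proposition 4.2.** *$(\mathrm C_6)$ implies $(\mathrm I_4)$ and $(\mathrm T)$.*

**Proposition 4.3.** *$(\mathrm I_4)$ and $(\mathrm T)$ imply $(\mathrm I_n)$ for all $n$.*

**Proposition 4.4 (Rounding).** *Assume $(\mathrm I_4)$ and $(\mathrm T)$. For every $f\in\mathcal P$ there is a probability $p$ on at most four outputs with $\sum_zp_zL_z\le f$ and $\max_zp_z\ge1/m(L)$.*

The rounding starts at a minimizer $x$ of $f$ and slices $L_x-f$ into level sets. Each level determines a set of neighbors of $x$, and these sets are nested. All sets of three or more neighbors can be represented by one and the same output. Thus only $x$, two of its neighbors and this last output are needed.

*Proof of Theorem 2.1.* Proposition 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Propositions 4.2 and 4.4 with $f=\frac12S_{\mathrm M}(v)$ give $3\Rightarrow4$. Lemma 3.1 gives $4\Rightarrow5$. Finally, (1) with any finite $C$ implies consistency. $\square$

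### 4.3 Optimal Constants and Decoding

*Proof of Theorem 2.2.* Without consistency, (1) cannot hold. With consistency, Proposition 4.4 and Lemma 3.1 give a decoding with constant $m/2$, where $m=m(L)$.

For the lower bound, Lemma D.1 provides a set $U$ of $m$ outputs such that

$$\text{for every }z\in\mathcal Y\text{ there are }a,b\text{ with }\ U\setminus\{z\}\subseteq I(a,b)\ \text{ and }\ z\notin I(a,b). \tag{4}$$

Let $f=\frac1m\sum_{y\in U}L_y\in\mathcal P$. Given a decoding $d$, apply (4) to $z=d(-f)$. At $q_{ab}$, the task excess risk is $(a|b)_z>0$. By (3), the surrogate excess risk of $-f$ is at most

$$f(a)+f(b)-L(a,b)=\frac2m\sum_{y\in U}(a|b)_y\le\frac2m(a|b)_z.$$

Hence (1) requires $C\ge m/2$. $\square$

*Proof of Corollary 2.4.* By (3), the displayed quotient is the ratio of the two excess risks at $q_{ab}$. By Theorem 2.2, $z=d(v)$ therefore satisfies, for all $a,b$,

$$L(a,z)+L(z,b)-L(a,b)\le\kappa(L)\big(S_{\mathrm M}(v,a)+S_{\mathrm M}(v,b)-2L(a,b)\big).$$

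By Nowak-Vila et al. (2022, Prop. 3.4), $H_{\mathrm M}(q)$ is the maximum of $\sum_{a,b}Q_{ab}L(a,b)$ over probabilities $Q$ with both marginals equal to $q$. Averaging the inequality under a maximizer gives

$$2\langle L_z,q\rangle-H_{\mathrm M}(q)\le2\kappa(L)\big(\langle S_{\mathrm M}(v),q\rangle-H_{\mathrm M}(q)\big).$$

We conclude using $H_{\mathrm M}\le2H_L$. $\square$

*Proof of Corollary 2.5.* A distance is hyperconvex exactly when every $f\in\mathcal P$ dominates some $L_z$. To see this, read $f$ as a family of radii, giving unused centers the diameter as radius. So hyperconvexity implies statement 4 of Theorem 2.1.

Conversely, assume consistency. If $x\sim w$, the continuous function $L_x-L_w$ takes exactly two values by (F4), which is impossible on a connected space. Thus $m(L)=1$. Proposition 4.4 gives hyperconvexity and Theorem 2.2 gives the constant. $\square$

## 5 CONCLUSION AND FUTURE DIRECTIONS

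Configurations of six outputs determine both whether the Max-Margin loss admits a consistent decoding and its optimal comparison constant. Our results allow the decoding to be chosen. For the argmax, the six-point condition is necessary but not sufficient, as branching trees show. Two questions remain. The first is whether the optimal decoding can be computed efficiently on implicitly represented output spaces. The second is whether an approximate six-point condition controls the irreducible excess risk of an inconsistent task.

# Supplementary Material

**Outline.** Appendix A derives the local consequences of the six-point condition. Appendix B passes from four intervals to any number. Appendix C proves the rounding result, and Appendix D gives the lower-bound configurations and the examples. Throughout, $L$ is a distance.

## A LOCAL STRUCTURE

### A.1 Proof of Proposition 4.2

Assume $(\mathrm C_6)$. Call $r_1,\dots,r_6$ *feasible radii* for $y_1,\dots,y_6$ if $r_i+r_j\ge L(y_i,y_j)$ for all $i,j$. We claim that if equality holds on all pairs $(i,\tau(i))$ of a permutation $\tau$, then

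$$\textstyle\bigcap_iI(y_i,y_{\tau(i)})\ne\emptyset. \tag{5}$$

Indeed, take $z,\sigma$ from $(\mathrm C_6)$. Then

$$2\sum_iL(z,y_i)=\sum_iL(y_i,y_{\sigma(i)})\le2\sum_ir_i=\sum_iL(y_i,y_{\tau(i)}),$$

so the triangle inequality through $z$ is an equality for each pair of $\tau$.

**Medians.** The *median radii* of $a,b,c$ are $(b|c)_a,(a|c)_b,(a|b)_c$. List the triple twice with these radii and let $\tau$ consist of two 3-cycles. Then (5) gives a median.

**Property $(\mathrm I_4)$.** Relabel so that $t=(c_1|c_2)_x$ is the smallest product. Give $x$ the radius $t$ and $c_i$ the radius $L(x,c_i)-t$. These radii are feasible for the list $c_1,c_2,x,c_3,x,c_4$. Pairing consecutive entries, (5) gives

$$z_0\in I(c_1,c_2)\cap I(x,c_3)\cap I(x,c_4).$$

Let $z_1$ be a median of $x,z_0,c_1$, and let $z_2$ be a median of $x,z_1,c_2$. By (F1), $z_2$ lies in $I(c_1,c_2)$ and in all four intervals $I(x,c_i)$. By (F2), $L(x,z_2)=t$.

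**Property $(\mathrm T)$.** Suppose distinct neighbors $w_1,w_2,w_3$ of $x$ have three distinct medians $x,z,z'$. By (F5), all distances between the two triples equal some $s>0$, and $L(x,z)=L(x,z')=2s$. The median radii of the $w_i$ equal $s$, so the median radii of the two triples are jointly feasible. By (5), the triples have a common median $y$. Since $0<L(z,z')\le2s$,

$$L(x,y)=2s-\tfrac12L(z,z')\in[s,2s).$$

But (F5) requires $L(x,y)\in\{0,2s\}$, a contradiction. $\square$

### A.2 Steps Inside an Interval

From here through Lemma D.1, assume only $(\mathrm I_4)$ and $(\mathrm T)$. Lemmas A.2 and A.3 are metric versions of the quadrangle and interval conditions for bipartite Helly graphs (see Bandelt and Chepoi, 2008).

**Lemma A.1.** *Let $W\subseteq I(x,a)\setminus\{x\}$ consist of three or four outputs, pairwise opposite at $x$. There is $z\in I(x,a)\setminus\{x\}$ with $L(z,w)=L(x,w)$ for all $w\in W$.*

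*Proof.* Let $w_1\in W$ be closest to $x$, at distance $s$. For distinct $w,w'\in W\setminus\{w_1\}$,

$$(w|w')_{w_1}=s,\qquad(w|a)_{w_1}=L(x,w)\ge s.$$

Apply $(\mathrm I_4)$ with base point $w_1$ to $(W\setminus\{w_1\})\cup\{a\}$. We obtain $z$ with $L(z,w)=L(x,w)$ for all $w\in W$ and $L(z,a)=L(x,a)-2s$. Since $L(x,z)\le2s$, it follows that $z\in I(x,a)$ and $L(x,z)=2s$. $\square$

**Lemma A.2.** *Let $w_1,w_2\in N(x,a)$ be distinct, let $s_i=L(x,w_i)$, and let $z$ be a median of $w_1,w_2,a$. Then $z\in I(x,a)$ is a neighbor of both $w_1$ and $w_2$, and*
$$L(z,w_1)=s_2,\qquad L(z,w_2)=s_1,\qquad L(x,z)=s_1+s_2.$$

*Proof.* The distances and the inclusion follow from (F1), (F2) and $L(w_1,w_2)=s_1+s_2$. Let $y\in I(w_1,z)$ and $\theta=L(w_1,y)$. By (F1), $L(x,y)=s_1+\theta$ and $L(w_2,y)=s_1+s_2-\theta$. Applying (F4) to $x\sim w_2$ gives $|s_2-2\theta|=s_2$, so $y\in\{w_1,z\}$. Thus $z\sim w_1$, and symmetrically $z\sim w_2$. $\square$

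**Lemma A.3.** *If $|N(x,a)|\ge3$, there are $s>0$ and $z\in I(x,a)$ with $L(x,z)=2s$ such that:*

*(a) every $w\in N(x,a)$ is a neighbor of $z$, and $L(x,w)=L(w,z)=s$;*

*(b) $z\in I(x,c)$ whenever $I(x,c)$ contains three elements of $N(x,a)$.*

*Proof.* Fix three elements of $N(x,a)$, forming a set $W$. By Lemma A.1, $W$ has a median $z\in I(x,a)\setminus\{x\}$. By $(\mathrm T)$, its only medians are $x$ and $z$.

For any $w\in N(x,a)$, Lemma A.1 applied to $W\cup\{w\}$ must return this same $z$. So $L(z,w)=L(x,w)$, and (F4) gives $L(x,z)=2L(x,w)$. These distances make $z$ a median of $w,w',a$ for all distinct $w,w'\in N(x,a)$. Lemma A.2 completes (a).

In (b), the three elements have $x$ and $z$ as medians by (a). By Lemma A.1 they also have a median in $I(x,c)\setminus\{x\}$. By $(\mathrm T)$ it is $z$. $\square$

## B FROM FOUR INTERVALS TO ANY NUMBER

### B.1 Moves

Let $R\subseteq\mathcal Y$ be finite. Call $(x,a,R)$ *admissible* if $x$ is a median of three elements of $R$ and no element of $R$ is opposite to $a$ at $x$. A *move* for it is an output $z\in I(x,a)\setminus\{x\}$ with $L(z,c)\le L(x,c)$ for all $c\in R$. Let $(\mathrm M_n)$ be the statement that every admissible triple with $|R|\le n$ has a move.

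**Lemma B.1.** *Let $(x,a,R)$ be admissible.*

*(a) If $x$ is isolated in $I(x,a)$, a move exists.*

*(b) There is a set $W\subseteq I(x,a)\setminus\{x\}$, pairwise opposite at $x$, with $3\le|W|\le|R|$, such that every move for the admissible triple $(x,a,W)$ is a move for $(x,a,R)$.*

*Proof.* Call $W\subseteq I(x,a)\setminus\{x\}$ a *transversal* if it meets $I(x,c)$ for every $c\in R$. Choosing a median of $x,a,c$ for each $c$ gives a transversal of size at most $|R|$. Every transversal has at least three elements, because $I(x,c)\cap I(x,c')=\{x\}$ when $c,c'$ are opposite at $x$. By the triangle inequality, if $L(z,w)\le L(x,w)$ for all $w$ in a transversal, the same holds on $R$.

For (a), use (F3) to replace each element $w$ of a transversal by a neighbor of $x$ in $I(x,w)$. The result is again a transversal, so $|N(x,a)|\ge3$. The output $z$ of Lemma A.3 is a move.

For (b), take a transversal of minimum size. If two elements $w,w'$ were not opposite at $x$, replacing them by one median of $x,w,w'$ would give a smaller transversal. $\square$

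Lemmas B.1(b) and A.1 prove $(\mathrm M_4)$.

### B.2 Projections

Say that a finite set $Z$ *pins* $x$ if $x$ is a median of three elements of $Z$, not necessarily distinct, and every element of $Z$ is opposite at $x$ to some element of $Z$. Define the compact set

$$B(x,Z)=\{z:L(z,c)\le L(x,c)\ \text{ for all }c\in Z\}.$$

If $Z$ pins $x$ and $z\in B(x,Z)$, the triangle inequality on opposite pairs makes all these inequalities equalities. Hence $Z$ also pins $z$.

**Lemma B.2.** *Assume $(\mathrm M_n)$. Let $Z$ pin $x$, with $|Z|\le n$, and let $z$ be a closest point of $B(x,Z)$ to an output $a$. Then $Z\cup\{a\}$ pins $z$, and*

$$L(z,a)=\max_{c\in Z}\big(L(a,c)-L(x,c)\big).$$

*Proof.* Some $c\in Z$ is opposite to $a$ at $z$. Otherwise $(z,a,Z)$ would be admissible, and a move would be a point of $B(x,Z)$ closer to $a$. This proves the first assertion and the inequality $\le$. The reverse inequality is the triangle inequality. $\square$

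### B.3 Induction

The alternating projections below follow the idea of Miesch and Pavón (2016, Lemma 2.5). Lemma B.1(a) takes over when no short step is available.

**Lemma B.3.** *For $n\ge4$, $(\mathrm M_n)$ implies $(\mathrm M_{n+1})$.*

*Proof.* By Lemma B.1(b), it suffices to find a move for $(x,a,W)$, where $W\subseteq I(x,a)\setminus\{x\}$ consists of $n+1$ outputs, pairwise opposite at $x$. Since $n\ge4$, we can write $W=W_0\cup W_1$ with $3\le|W_i|\le n-1$, allowing overlap. Each $W_i$ pins $x$. Put

$$B_i=B(x,W_i),\qquad s=\min_{w\in W}L(x,w),\qquad \phi(y)=L(y,B_0)+L(y,B_1),$$

where $L(y,B_i)$ is the distance from $y$ to $B_i$.

**First part: projecting makes progress.** Let $y\in I(x,a)$ and $\delta=L(y,B_i)$, and suppose $L(x,y)+\delta\le2s$. We claim that there is $y'\in I(x,a)$ with

$$L(x,y')=L(x,y)+\delta,\qquad\phi(y')\le\phi(y). \tag{6}$$

Apply Lemma B.2 first to $W_i$ with target $y$, and then to $W_i\cup\{y\}$ with target $a$. This gives $y'\in B_i$ with $L(y,y')=\delta$ and

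$$L(y',a)=\max\Big\{\max_{w\in W_i}\big(L(x,a)-2L(x,w)\big),\ L(y,a)-\delta\Big\}=L(x,a)-L(x,y)-\delta .$$

Since $L(x,y')\le L(x,y)+\delta$, equality holds and $y'\in I(x,a)$. Moreover, $\phi(y')=L(y',B_{1-i})\le\delta+L(y,B_{1-i})=\phi(y)$. This proves (6).

**Second part: progress cannot stop early.** Fix $0<\varepsilon\le s$. Let $y$ maximize $L(x,y)$ on the compact set

$$K_\varepsilon=\{y\in I(x,a):\phi(y)\le\varepsilon\},$$

which contains $x$. Suppose $L(x,y)<s$. We find a point $y'\in K_\varepsilon$ farther from $x$ in each of three cases.

- If $\phi(y)>0$, apply (6) with an index $i$ such that $L(y,B_i)>0$.
- If $\phi(y)=0$ and $y$ is not isolated in $I(y,a)$, choose $y'\in I(y,a)$ with $0<L(y,y')\le\varepsilon/2$.
- If $\phi(y)=0$ and $y$ is isolated in $I(y,a)$, then $L(y,w)=L(x,w)$ for all $w\in W$. So $W$ is pairwise opposite at $y$, and $(w|a)_y=L(x,w)-\frac12L(x,y)>0$. Thus $(y,a,W)$ is admissible. Lemma B.1(a) gives a move $y'$, and $\phi(y')=0$.

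In the last two cases, (F1) gives $y'\in I(x,a)$ and $L(x,y')>L(x,y)$. Each case contradicts maximality, so $L(x,y)\ge s$.

Let $\varepsilon\to0$. By compactness there is a point of $I(x,a)\cap B_0\cap B_1$ at distance at least $s$ from $x$. It is a move. $\square$

*Proof of Proposition 4.3.* We now have $(\mathrm M_n)$ for every $n$. Given $x,c_1,\dots,c_n$ with $n\ge 2$, relabel so that $t=(c_1|c_2)_x$ is the smallest product. For $j=2,\dots,n$ we construct $z_j$, pinned by $\{x,c_1,\dots,c_j\}$, with

$$L(z_j,x)=t,\qquad L(z_j,c_i)=L(x,c_i)-t\quad(i\le j).$$

Take for $z_2$ a median of $x,c_1,c_2$. Given $z_j$, obtain $z_{j+1}$ from Lemma B.2 with target $c_{j+1}$. The maximum in that lemma equals $L(x,c_{j+1})-t$, because for $i\le j$,

$$L(c_{j+1},c_i)-L(z_j,c_i)=L(x,c_{j+1})-2(c_i|c_{j+1})_x+t\le L(x,c_{j+1})-t.$$

The output $z_n$ proves $(\mathrm I_n)$. $\square$

For a possibly infinite set $A\ne\emptyset$, we deduce that

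$$\inf_{a,a'\in A}(a|a')_x>0\quad\Longrightarrow\quad\bigcap_{a\in A}I(x,a)\ne\{x\}. \tag{7}$$

Indeed, if $t$ is the infimum, the compact sets $\{z\in I(x,a):L(x,z)\ge t\}$ have the finite intersection property.

## C PROOF OF PROPOSITION 4.4

We begin with a standard reduction (Isbell, 1964; Dress, 1984). By Zorn's lemma we may assume that $f$ is pointwise minimal in $\mathcal P$. The function $f^*(y)=\sup_c(L(y,c)-f(c))$ satisfies $f^*\le f$ and $\frac12(f+f^*)\in\mathcal P$, so $f=f^*$. In particular, $f$ is 1-Lipschitz and the supremum is attained.

Let $x$ minimize $f$, and put $r=f(x)\geq 0$ and $u=L_x-f$. For all $w,a,b$,

$$f(w)=\max_c\big(L(w,c)-L(x,c)+u(c)\big),\qquad2(a|b)_x\ge u(a)+u(b). \tag{8}$$

Taking $w=x$ shows that $\max u=r$. If $r=0$, then $L_x\le f$ and we take $p=\delta_x$. Assume $r>0$. Choose $a_0$ with $u(a_0)=r$, and write $N=N(x,a_0)$ and $s_w=L(x,w)$.

**First part: level sets.** For $0<t<r$, let

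$$A_t=\{a:u(a)\ge t\},\qquad J_t=\bigcap_{a\in A_t}I(x,a),$$

and let $N_t\subseteq N$ be the set of neighbors of $x$ in $J_t$. The sets $N_t$ increase with $t$.

If $w\in J_t\setminus\{x\}$, then (8) gives $r\le f(w)\le\max\{r-s_w,\ t+s_w\}$. Hence $s_w\ge r-t$, so $x$ is isolated in $J_t$. We claim that for every output $c$,

$$u(c)\ge t\ \Rightarrow\ N_t\subseteq I(x,c),\qquad\quad u(c)>-t\ \Rightarrow\ N_t\cap I(x,c)\ne\emptyset. \tag{9}$$

The first implication holds by definition. For the second, (8) and $(c|c)_x\ge(a_0|c)_x$ show that all products at $x$ within $A_t\cup\{c\}$ are at least $\min\{t,(t+u(c))/2\}>0$. By (7), $J_t\cap I(x,c)$ contains some $y\ne x$. It then contains $I(x,y)$, and hence a neighbor of $x$ by (F3). This proves (9). Taking $c=a_0$ also shows that $N_t\neq\emptyset$.

**Second part: integration.** If $|N|\ge3$, let $z,s$ be given by Lemma A.3 for $(x,a_0)$. Define

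$$g_t=\begin{cases}\dfrac1{|N_t|}\displaystyle\sum_{w\in N_t}\frac{L_x-L_w}{s_w}&\text{if }|N_t|\le2,\\[3mm] \dfrac{L_x-L_z}{2s}&\text{if }|N_t|\ge3.\end{cases}$$

We have $g_t\ge-1$ everywhere and $g_t(x)=-1$. Moreover, $g_t(c)=1$ if $u(c)\ge t$, and $g_t(c)\ge0$ if $u(c)>-t$. For $|N_t|\le2$, these two claims follow from (9) and (F4). For $|N_t|\ge3$, the first follows from (9) and Lemma A.3(b). For the second, choose $w\in N_t\cap I(x,c)$ and use $L(z,c)\le s+L(w,c)=L(x,c)$.

In summary,

$$g_t(c)\ge\mathbf 1[u(c)\ge t]-\mathbf 1[u(c)\le-t].$$

Since $u\le r$, integrating over $t\in(0,r)$ gives $\int_0^rg_t\,dt\ge u$.

The sets $N_t$ are nested, so $t\mapsto g_t$ is piecewise constant, and the sets of size at most two together contain at most two outputs. Therefore

$$u\le\sum_{w\in N}\alpha_w(L_x-L_w)+\beta(L_x-L_z),\qquad\sum_{w\in N}\alpha_ws_w+2\beta s=r, \tag{10}$$

with nonnegative coefficients and at most two nonzero $\alpha_w$. The identity follows from $g_t(x)=-1$. If $|N|\le2$, we set $\beta=0$ and omit the terms involving $z$ and $s$.

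**Third part: the weights.** Fix $w\in N$ and let $c$ attain the maximum in (8). Then $w\notin I(x,c)$, since otherwise $f(w)\le r-s_w<r$. So $L(w,c)=L(x,c)+s_w$. If $\beta>0$, we also have $s_w=s$ and $L(z,c)\ge L(w,c)-s=L(x,c)$. By (10),

$$r\le f(w)=s_w+u(c)\le s_w-\alpha_ws_w+\sum_{w'\ne w}\alpha_{w'}s_{w'}=r+s_w(1-2\alpha_w-2\beta).$$

Thus

$$\alpha_w+\beta\le\tfrac12\qquad\text{for all }w\in N. \tag{11}$$

In particular, $\sum_w\alpha_w+\beta\le1$. Let $p$ give mass $\alpha_w$ to $w$, mass $\beta$ to $z$, and the remaining mass to $x$. It has at most four atoms, and (10) reads $\sum_yp_yL_y\le f$.

**Fourth part: a heavy atom.** Suppose distinct $w_1,w_2\in N$ have exactly two common neighbors, $x$ and $z'$. We claim that

$$L_x+L_{z'}\le L_{w_1}+L_{w_2}. \tag{12}$$

By Lemma A.2, $L(z',w_1)=s_{w_2}$, $L(z',w_2)=s_{w_1}$ and $L(x,z')=s_{w_1}+s_{w_2}$. If both $w_i$ lie in $I(x,c)$, the same lemma gives $z'\in I(x,c)$, and (12) is an equality at $c$. If, say, $w_1\notin I(x,c)$, then $L(w_1,c)=L(x,c)+s_{w_1}$ and $L(z',c)\le L(w_2,c)+s_{w_1}$. This proves (12).

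For such a pair, we may remove mass $\min\{\alpha_{w_1},\alpha_{w_2}\}$ from each of $w_1,w_2$ and add it to each of $x,z'$. This *exchange* preserves $\sum_yp_yL_y\le f$. Since $N\neq\emptyset$, we have $m(L)\ge2$, and three cases remain.

- If $m(L)=4$, some atom already has mass at least $1/4$.
- If $m(L)=3$, we are done unless $p$ has four atoms $x,w_1,w_2,z$. In that case $x,z$ have a third common neighbor $w_3\in N$. A third common neighbor of $w_1,w_2$ would differ from $w_3$, as there are no triangles, and would complete a copy of $G_4$. So the exchange applies with $z'=z$ and leaves at most three atoms.
- If $m(L)=2$, then $|N|\le2$ by Lemma A.3, so $\beta=0$. If two $\alpha_w$ are nonzero, the exchange applies by Lemma A.2, because there is no $K_{2,3}$. In either case $x$ ends with mass $1-\max_w\alpha_w$, which is at least $1/2$ by (11). $\square$

## D LOWER BOUNDS AND EXAMPLES

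**Lemma D.1.** *If the neighbor graph contains $G_m$, some set $U$ of $m$ outputs satisfies (4).*

*Proof.* For $m=1$, take $U=\{x\}$ and use the intervals $I(x,x)$ and $I(a,a)$ with $a\ne x$. For $m=2$, take an edge $U=\{x,w\}$ and use $I(x,w)$, $I(x,x)$ and $I(w,w)$.

For $m=3$, let the copy of $K_{2,3}$ have sides $\{x_1,x_2\}$ and $\{w_1,w_2,w_3\}$. By (F5), its edges have a common length $s$. Let $y\in I(w_i,w_j)\setminus\{w_i,w_j\}$ with $i\neq j$. Its distances to $w_i$ and $w_j$ are positive, sum to $2s$, and differ by $0$ or $2s$ by (F4). Hence

$$L(y,w_i)=L(y,w_j)=s. \tag{13}$$

So every point of $I(w_1,w_2)\cap I(w_1,w_3)$ other than $w_1$ is a median of $w_1,w_2,w_3$. By $(\mathrm T)$, this intersection equals $U=\{x_1,x_2,w_1\}$, which gives (4) for $z\notin U$. For $z=w_1,x_1,x_2$, use $I(w_2,w_3)$, $I(x_2,w_1)$, $I(x_1,w_1)$, respectively.

For $m=4$, there is in addition a vertex $x_3$ adjacent to $w_1,w_2$. The two copies of $K_{2,3}$ share edges, so (13) also holds for the $x_i$, with the same $s$. Let $U=\{x_1,x_2,w_1,w_2\}$, which is contained in $I(x_1,x_2)\cap I(w_1,w_2)$. Any other point of this intersection would be at distance $s$ from both $x_1$ and $w_1$, contradicting (F4). This gives (4) for $z\notin U$. For $z=w_1$, use $I(w_2,w_3)$. The other three cases are symmetric. $\square$

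*Proof of Proposition 2.3.* The interval $[0,1]$ is hyperconvex, so Corollary 2.5 applies.

Each of $G_2,G_3,G_4$ is its own neighbor graph. It is bipartite, and each side has a vertex adjacent to the whole other side. Medians of three distinct neighbors of a vertex are common neighbors of all three. Since there is no $K_{3,3}$, property $(\mathrm T)$ holds.

To check $(\mathrm I_4)$, let $t=\min_{i,j}(c_i|c_j)_x$, which is an integer by bipartiteness. It suffices to find a vertex within distance $t$ of $x$ and within distance $L(x,c_i)-t$ of each $c_i$. Any two of these radii sum to at least the distance between their centers. So if one radius is zero, its center works. Otherwise the radii are odd and at least $1$ on one side, and even and at least $2$ on the other. The vertex of the even side that is adjacent to the whole odd side then works.

By Proposition 4.4 and Lemma 3.1, Max-Margin is consistent for these three distances. Theorem 2.2 gives their constants.

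Finally, any five vertices of $K_{3,3}$ form an isometric copy of $K_{2,3}$, so $(\mathrm C_n)$ holds for $n\le5$ by Theorem 2.1. But the three vertices of one side have three medians, so $(\mathrm T)$ fails. By Propositions 4.1 and 4.2, no decoding is consistent. $\square$
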